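# A Cube-Root Width Barrier between Shallow Gibbs Networks and the Ridgelet Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-layer tanh network of width $M$ at the equilibrium of noisy gradient descent, with bounded inputs and a fixed Gaussian reference law for the hidden parameters. The target is any nonzero function satisfying the source condition of order $1/2$. We measure the distance from the coefficient measure to the canonical ridgelet transform by the worst expected error over test functions bounded by one. This error is at least of order $M^{-1/3}$ for every temperature and every training set, provided that the inverse output weight decay and the norm of the labels are polynomially bounded in $M$. Training on the population risk attains this order. The rescaled error then converges to white noise on the null space of the network, shifted by a multiple of the null-space component of the cube of the ridgelet transform.

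# Chapter 1. Introduction

Sonoda [1] studies noisy gradient descent on shallow networks with output weight decay $\lambda$ and temperature $\beta$. He shows that the learned coefficient measure tends to the minimum-norm ridgelet transform $u$ of the target. The limits are iterated: first time, then the width $M$, then the sample size, and finally $\lambda\to0$ and $\kappa:=\lambda/\beta\to0$.

The finite-width error in [1, Theorem 555] is $C_g/\sqrt M$, where $C_g\ge e^{2/\kappa}$ for test functions of sup norm one. The bounds on the regularization error contain a term of order $\kappa$ [1, Theorems 473, 476]. Together these estimates give at best $1/\log M$. On the other hand, sampling $M$ neurons directly from the ridgelet transform gives $M^{-1/2}$. We determine how much of this gap can be closed by tuning the training procedure.

**Results.** We use the tanh feature, inputs in a ball, a fixed Gaussian reference law, and a nonzero target satisfying the source condition of order $1/2$. The error is the equilibrium error of [1, Theorem 555], maximized over test functions bounded by one.

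1. For fixed $p$ and large $M$, every equilibrium with $\lambda\ge M^{-p}$ and labels of norm at most $M^p$ has error at least $cM^{-1/3}$ (Theorem 15). The temperature and the training inputs are arbitrary. The labels may be random, and they may be designed with knowledge of $u$. The constant $c$ does not depend on $p$.
2. The same bound holds for every Lipschitz loss, convex or not, if the Lipschitz constant of the Gibbs potential, the sample size and $1/\kappa$ are polynomially bounded (Corollary 16).
3. On the population risk, $\lambda=M^{-2/3}$ and $\beta=M^{-1/3}/t$ attain the rate for every $t>0$, and we identify the limit law of the error (Theorem 18).

For deterministic data and hyperparameters as in item 1, attaining the rate forces $\kappa\asymp M^{-1/3}$. The prior scale of an output weight is then $M^{-5/6}$, strictly between the kernel scale $M^{-1/2}$ and the mean-field scale $M^{-1}$.

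Two effects compete in the null space of the synthesis operator, where the loss has no direct influence. The amplitudes carry thermal noise of variance $1/\kappa$, which produces an error $(\kappa M)^{-1/2}$. The hidden parameters accumulate where the mean amplitude is large, which adds $\frac\kappa2u^3$ to the coefficient density. We prove that $u^3$ always has a null-space component and that no admissible choice of data cancels it.

**Earlier work.** Convergence of ridge regression to a ridgelet spectrum was proved in [2]. The null space, whose elements are called ghosts, is described in [3]. Nitanda [4], Ren and Wang [5], and Sharrock et al. [6] compare a finite system with the mean-field minimizer *at the same regularization*. In particular, [6] identifies and removes a bias of order $1/M$ in the one-particle marginal. Yu and Spiliopoulos [7] expand the network output for scalings between the kernel and mean-field regimes. We know of no earlier lower bound on the distance from a finite-width equilibrium to the ridgelet transform.

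Several of our tools are borrowed. Eliminating the output layer is standard, and is used for mean-field Langevin dynamics in [8, 9]. The comparison with a product measure adapts [4] and [1, Theorem 534]. The use of leverage scores follows the random-feature literature [10].

**Scope.** Some restriction like the polynomial one is necessary when the data may be random (Proposition 19). We leave open whether it can be removed for the population risk. We do not treat early stopping, time averaging, or post-processing of the trained weights.

# Chapter 2. Setting

This chapter fixes the feature and the target, the finite-width Gibbs measures, the error, and the class of ghosts that enters the lower bound.

## 2.1 Feature map and target

**Definition 1.** Let $d\ge2$ and let $\mathcal X\subset\mathbb R^{d-1}$ be a closed ball of positive radius about the origin. For $z=(w,b)\in\mathbb R^{d}$ put $\varphi_z(x):=\tanh(w\cdot x-b)$. The *reference law* is $\nu_0:=\mathcal N(0,\sigma_w^2I)\otimes\mathcal N(0,\sigma_b^2)$ with $\sigma_w,\sigma_b>0$. As in [1], it stays fixed when the hyperparameters vary.

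For a probability measure $P'$ on $\mathcal X$ we regard $\varphi_z$ as a vector of $L^2(P')$ and put
$$S^*g(z):=\langle\varphi_z,g\rangle,\qquad K_\nu:=\int\varphi_z\otimes\varphi_z\,\nu(dz).$$
Thus $|S^*g|\le\|g\|$. We write $\nu(h)$ for $\int h\,d\nu$.

**Definition 2.** Fix a probability measure $P$ on $\mathcal X$. Let $S:L^2(\nu_0)\to L^2(P)$, $Sh:=\nu_0(h\varphi)$, be the synthesis operator, and let $P_{\ker}$ be the orthogonal projection onto $\ker S$. The *target* is
$$f=K_{\nu_0}g_0\ne0,\qquad g_0\in L^2(P),\qquad G:=\|g_0\|.$$
This is condition $(\mathrm{SC}_{1/2})$ of [1, Definition 139]. The *canonical ridgelet transform* of $f$ is $u:=S^*g_0$, the minimum-norm solution of $Su=f$. It is odd, real analytic and not identically zero. It satisfies $|u|\le G$, and all its derivatives are bounded.

## 2.2 Finite width

**Definition 3.** For $\theta=(a_i,z_i)_{i=1}^n$ put
$$F_\theta:=\frac1n\sum_ia_i\varphi_{z_i},\qquad\gamma_\theta:=\frac1n\sum_ia_i\delta_{z_i}.$$
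*Data* are a probability measure $P'$ on $\mathcal X$ and labels $y\in L^2(P')$. This includes finite samples, with the labels of repeated inputs averaged. For $\lambda,\beta>0$, $\kappa:=\lambda/\beta$ and a base law $\nu$, the *Gibbs measure* of width $n$ is
$$\mathbb G(d\theta)\propto\exp\Big(-\frac{\kappa n}{2\lambda}\|F_\theta-y\|_{L^2(P')}^2\Big)\,\big(\mathcal N(0,1/\kappa)\otimes\nu\big)^{\otimes n}(d\theta).\tag{1}$$
For $n=M$ and $\nu=\nu_0$ it is the invariant law of noisy gradient descent [1, Definitions 130, 134].

**Definition 4.** Let $p\ge1$. A Gibbs measure is *$p$-admissible* if $n=M$, $\nu=\nu_0$, $\lambda\ge M^{-p}$ and $\|y\|\le M^p$. Let $\mathfrak G_{M,p}$ be the set of mixtures of such measures. Mixtures account for random data and random hyperparameters.

**Definition 5.** Put $\varsigma_\theta:=\gamma_\theta-u\nu_0$. The *error* of a law $\mathbb G$ on networks of width $M$ is
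$$\operatorname{err}(\mathbb G):=\sup_{h\text{ measurable},\ |h|\le1}\mathbb E_{\mathbb G}|\varsigma_\theta(h)|.$$
For comparison, independent $z_i\sim\nu_0$ with $a_i=u(z_i)$ give error at most $G/\sqrt M$.

## 2.3 Ghosts

**Definition 6.** A *rapidly decaying ghost* is a measurable $h$ with $|h|\le1$ such that $\nu_0(h\varphi_\cdot(x))=0$ for all $x\in\mathcal X$, and $|h(z)|\le C\exp(-ce^{c|z|})$ for some $c,C>0$. Put
$$c_f:=\sup\{|\nu_0(hu^3)|:h\text{ is a rapidly decaying ghost}\}.$$

Below, $c$ and $C$ are positive constants independent of $M$ that may change between occurrences. Asymptotic notation refers to $M\to\infty$, possibly along a subsequence. We use the cube and the conditioned law
$$B:=[-R,R]^d,\qquad R:=(\log M)^{1/4},\qquad\nu_B:=\nu_0(\,\cdot\mid B).$$
All $C^s$ norms are taken on $B$. The Lebesgue density of $\nu_B$ is at least $M^{-o(1)}$ on $B$, and $\nu_B\le2\nu_0$ for large $M$.

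# Chapter 3. Basic lemmas of the setting

We integrate out the amplitudes of a Gibbs measure. We then show that the functions $S^*g$ behave like polynomials of polylogarithmic degree, uniformly in the data.

## 3.1 Integrating out the amplitudes

**Definition 7.** Given the parameters of (1), let $g^*$ be the maximizer of the continuous, strongly concave functional
$$J(g):=\langle g,y\rangle-\frac\lambda2\|g\|^2-\frac1\kappa\log\nu\big(e^{\kappa(S^*g)^2/2}\big).$$
Put
$$m^*:=S^*g^*,\qquad q:=\nu(e^{\kappa m^{*2}/2}),\qquad\nu^*:=q^{-1}e^{\kappa m^{*2}/2}\nu,\qquad v:=m^*\frac{d\nu^*}{d\nu}.$$
Stationarity reads $(K_{\nu^*}+\lambda)g^*=y$, so $\|g^*\|\le\|y\|/\lambda$. These are the mean-field quantities of [1, Theorems 226, 231]. We also put
$$H:=\sup_{\operatorname{supp}\nu}|m^*|,\qquad A:=\kappa H^2,\qquad\Lambda:=\sup_{z\in\operatorname{supp}\nu}\|(K_\nu+\lambda)^{-1/2}\varphi_z\|^2.$$
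For hidden parameters $z_1,\dots,z_n$ with empirical measure $\hat\nu$, let
$$\hat K:=K_{\hat\nu},\qquad\hat g:=(\hat K+\lambda)^{-1}y,\qquad\hat m:=S^*\hat g,\qquad\hat T:=\Big(\tfrac1n\langle\varphi_{z_i},\varphi_{z_j}\rangle\Big)_{i,j}.$$
Finally, for a probability measure $\mu$ and a bounded $h$, let
$$V_\mu(h):=\min_g\big\{\mu((h-S^*g)^2)+\lambda\|g\|^2\big\}=\mu(h^2)-\|(K_\mu+\lambda)^{-1/2}\mu(h\varphi)\|^2.\tag{2}$$

**Lemma 8.** *Under (1) the following hold.*

*(a) Given the hidden parameters, $\gamma_\theta(h)$ is normal with mean $\hat\nu(\hat mh)$ and variance $V_{\hat\nu}(h)/(\kappa n)$. Moreover $\mathbb E\,\frac1n\sum_ia_i^2\le\|y\|^2/\lambda+1/\kappa$.*

*(b) The law of the hidden parameters is $e^{\Gamma-W}\nu^{*\otimes n}$, where $\Gamma:=-\log\nu^{*\otimes n}(e^{-W})$ and*
$$W:=\tfrac12\log\det(1+\hat K/\lambda)+\tfrac{\kappa n}2\mathcal R\ge0,$$
$$\mathcal R:=\hat\nu((\hat m-m^*)^2)+\lambda\|\hat g-g^*\|^2=\big\|(\hat K+\lambda)^{-1/2}(\hat\nu-\nu^*)(m^*\varphi)\big\|^2.$$

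*Proof.* Complete the square in (1). The amplitude vector is conditionally Gaussian, with mean $(\hat m(z_i))_i$ and covariance $\kappa^{-1}(1+\hat T/\lambda)^{-1}$. Woodbury's identity and $\hat\nu(\hat m^2)\le\|y\|^2/\lambda$ give (a).

The remaining density with respect to $\nu^{\otimes n}$ is proportional to
$$\det(1+\hat K/\lambda)^{-1/2}\exp\Big(-\frac{\kappa n}2\langle y,(\hat K+\lambda)^{-1}y\rangle\Big).\tag{3}$$
Expanding $\mathcal R=\langle\hat g-g^*,(\hat K+\lambda)(\hat g-g^*)\rangle$ gives
$$\langle y,(\hat K+\lambda)^{-1}y\rangle=2\langle g^*,y\rangle-\lambda\|g^*\|^2-\hat\nu(m^{*2})+\mathcal R.$$
This proves the formula for the law. The second expression for $\mathcal R$ follows from $(\hat K+\lambda)(\hat g-g^*)=(K_{\nu^*}-\hat K)g^*$. □

We will also use the following consequence of the concavity of $\log\det$. For every probability measure $\mu$,
$$\log\det(1+\hat K/\lambda)\le\log\det(1+K_\mu/\lambda)+\hat\nu\big(\|(K_\mu+\lambda)^{-1/2}\varphi\|^2\big).\tag{4}$$

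## 3.2 Polynomial approximation of the feature

For fixed $s\ge0$ and all $0<\epsilon\le1$,
$$\|\chi\|_{C^s}\le C\epsilon\|\chi\|_{C^{s+1}}+M^{o(1)}\epsilon^{-s-d/2}\|\chi\|_{L^2(\nu_B)}.\tag{5}$$
To see this, compare $\chi$ with its Taylor polynomial on a subcube of side $\epsilon$, and use the equivalence of norms on polynomials of degree $s$.

For $k\in\mathbb N_0^d$ let $\mathsf t_k(z):=\prod_j\cos(k_j\arccos(z_j/R))$ be the Chebyshev polynomials of the cube.

**Lemma 9.** *Fix $p$ and $s$. Uniformly in $P'$, $g\in L^2(P')$ and $\lambda\ge M^{-p}$:*

*(a) $D:=\log\det(1+4K_{\nu_0}/\lambda)\le M^{o(1)}$;*

*(b) $\|S^*g\|_{C^s}\le M^{o(1)}\|S^*g\|_{L^2(\nu_B)}+M^{-p}\|g\|$;*

*(c) $\Lambda\le M^{o(1)}$ when $\nu=\nu_B$.*

*Proof.* Step 1: expansion. For the moment allow any $1\le R\le\log M$. We have $|\tanh\xi|\le1$ for $|\Im\xi|\le\pi/4$. Hence $z\mapsto\varphi_z$ extends holomorphically, with norm at most one, to a tube of fixed width about $\mathbb R^d$. Shifting contours in the angles $\arccos(z_j/R)$ gives
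$$\varphi_z=\sum_kc_k\mathsf t_k(z)\quad\text{on }[-R,R]^d,\qquad\|c_k\|\le2^de^{-c|k|/R}.$$
Markov's inequality for polynomials gives $\|\mathsf t_k\|_{C^{s+1}}\le C(1+|k|)^{2s+2}$. So the terms with $|k|>(\log M)^3$ contribute less than any power of $1/M$ in $C^{s+1}$.

Step 2: proof of (a). Take $R=\log M$, and let $E$ be the span of the $c_k$ with $|k|\le(\log M)^3$. Step 1 and the Gaussian tail give $\nu_0(\operatorname{dist}(\varphi,E)^2)\le M^{-p}$. The eigenvalues of $K_{\nu_0}$ are at most one, and those after the first $\dim E$ sum to at most $M^{-p}$. Thus $D\le\dim E\cdot\log(1+4M^p)+4$.

Step 3: proof of (b) and (c). Return to $R=(\log M)^{1/4}$. The Chebyshev coefficients of $S^*g$ are bounded by $2^d\|S^*g\|_{C^0}$. Step 1 therefore gives
$$\|S^*g\|_{C^{s+1}}\le L\|S^*g\|_{C^0}+M^{-p-1}\|g\|,\qquad L:=(\log M)^C.$$
Apply (5) with order $0$ and $\epsilon$ a small multiple of $1/L$, and absorb the term $\|S^*g\|_{C^0}$. This proves (b). It follows that $|S^*g(z)|^2\le M^{o(1)}\langle(K_{\nu_B}+\lambda)g,g\rangle$ on $B$, which is (c). □

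# Chapter 4. The cube of the ridgelet transform

The functions $S^*g$ obey linear constraints that $u^3$ violates. We first find such a constraint on Taylor coefficients at the origin. We then use it to construct a ghost that detects $u^3$.

## 4.1 A constraint at the origin

**Lemma 10.** *There are a unit vector $\omega\in\mathbb R^{d-1}$ and a functional $\mathcal L$, a finite linear combination of derivatives of $(r,b)\mapsto\chi(r\omega,b)$ at the origin, with the following properties.*

*(i) $\mathcal L\chi=0$ whenever $\chi(r\omega,b)=\int\tanh(rs-b)\,\mu(ds)$ for a compactly supported finite signed measure $\mu$. In particular $\mathcal L(S^*g)=0$ for all $P'$ and $g$.*

*(ii) $\mathcal L(u^3)\ne0$.*

*(iii) $\mathcal L(u^5\chi)=0$ for every smooth $\chi$.*

*Proof.* Put $\vartheta_k(b):=\tanh^{(k)}(-b)/k!$. For a function as in (i), the Taylor coefficient of $r^k$ is $\vartheta_k(b)\int s^k\mu(ds)$. Choose $\omega$ with $u(r\omega,b)\not\equiv0$. By analyticity,
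$$u(r\omega,b)=c_0r^k\vartheta_k(b)+O(r^{k+1})$$
for some $k\ge0$ and $c_0\ne0$.

If $k=0$, take $\mathcal L\chi:=(\partial_b^3+2\partial_b)\chi(0)$. All three properties follow from $\tanh b=b-b^3/3+O(b^5)$.

If $k\ge1$, consider the coefficient of $r^{3k}$. It is a multiple of $\vartheta_{3k}$ in case (i), equals $c_0^3\vartheta_k^3$ for $u^3$, and vanishes for $u^5\chi$. As $b\to+\infty$, the functions $\vartheta_{3k}$ and $\vartheta_k^3$ are asymptotic to nonzero multiples of $e^{-2b}$ and $e^{-6b}$. They are therefore linearly independent, and by analyticity so are their Taylor series at $0$. Some finite combination of derivatives at $b=0$ thus annihilates the first but not the second. Let $\mathcal L$ apply this combination to the coefficient of $r^{3k}$. □

## 4.2 A ghost that detects the cube

**Theorem 11.** *We have $c_f>0$. In particular $P_{\ker}u^3\ne0$.*

*Proof.* Step 1: one ridge function can be synthesized at every large scale. For $r\ge2$ put
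$$\zeta(t):=e^{-\cosh t},\qquad\rho_r(t):=\frac r\pi\,\Im\,\zeta\Big(t+\frac{i\pi}{2r}\Big).$$
Then $|\rho_r(t)|\le r\exp(-\cosh t/\sqrt2)$. Also $\rho_r(t)$ is the average of $\frac12\Re\zeta'(t+i\eta)$ over $0\le\eta\le\pi/2r$, so $\rho_r\to\zeta'/2$ in $L^1$ as $r\to\infty$. We have
$$\int\tanh(r(s-t))\,\rho_r(t)\,dt=\zeta(s)\qquad(s\in\mathbb R).\tag{6}$$
This is a form of the classical Stieltjes inversion formula. To prove it, integrate $\coth(r(s-\xi))\zeta(\xi)$ around the strip $|\Im\xi|\le\pi/2r$. On both boundary lines the first factor equals $\tanh(r(s-\Re\xi))$. The only pole is $\xi=s$, with residue $-\zeta(s)/r$.

Step 2: the cube distinguishes the scales. Consider the continuous function
$$I(\omega',r,t_0):=\int u(r\omega',rt)^3\rho_r(t-t_0)\,dt.$$
Let $\omega$ be as in Lemma 10. We claim that $I(\omega,\cdot,t_0)$ is nonconstant on $[2,\infty)$ for some $t_0$. Suppose that it is constant for every $t_0$.

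Let $\mu$ be the image of $g_0P$ under $x\mapsto\omega\cdot x$. As $r\to\infty$, $u(r\omega,rt)$ converges boundedly to $U(t):=\int\operatorname{sgn}(s-t)\,\mu(ds)$. The function $U^3$ has bounded variation and takes opposite constant values near $\pm\infty$. Hence $U^3(t)=\int\operatorname{sgn}(s-t)\,\tilde\mu(ds)$ almost everywhere, where $\tilde\mu:=-\frac12d(U^3)$ has compact support. Letting $r\to\infty$ identifies the constant value:
$$I(\omega,r,t_0)=\tfrac12\int U(t)^3\zeta'(t-t_0)\,dt=\int\zeta(s-t_0)\,\tilde\mu(ds).$$
By (6), the function
$$E_r(t):=u(r\omega,rt)^3-\int\tanh(r(s-t))\,\tilde\mu(ds)$$
is then orthogonal to all translates of $\rho_r$. It is continuous, and it decays exponentially because $\tilde\mu(\mathbb R)=\mu(\mathbb R)^3$. The Fourier transform of $\rho_r$ is entire and not identically zero, so $E_r=0$ for all $r\ge2$.

By analyticity, $u(r\omega,b)^3=\int\tanh(rs-b)\,\tilde\mu(ds)$ for all $(r,b)$. This contradicts (i) and (ii) of Lemma 10.

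Step 3: the ghost. By Step 2 there are $t_0$ and $\eta\in C_c((2,\infty))$ with $\int\eta=0$ and $\int\eta(r)I(\omega,r,t_0)\,dr\ne0$. The last integral keeps its sign for $\omega'$ in a small spherical cap $\Sigma$ about $\omega$. For $d=2$ take $\Sigma=\{\omega\}$ with counting measure.

Let $h\nu_0$ be the image of the measure
$$1_\Sigma(\omega')\,\eta(r)\,\rho_r(t-t_0)\,d\omega'\,dr\,dt$$
under $(\omega',r,t)\mapsto(r\omega',rt)$. The function $h$ is bounded, vanishes for large $|w|$, and decays doubly exponentially in $b$. By (6),
$$\nu_0(h\varphi_\cdot(x))=\int_\Sigma\zeta(\omega'\cdot x-t_0)\,d\omega'\int\eta(r)\,dr=0,$$
while $\nu_0(hu^3)\ne0$. It remains to divide $h$ by its sup norm. □

# Chapter 5. Static chaos of the hidden parameters

We compare the hidden parameters with independent samples from $\nu^*$. The first estimate is coarse, but holds on $B$ for all temperatures and labels. The second has nearly Monte Carlo accuracy when $\kappa\to0$ and $m^*$ stays bounded.

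Throughout this chapter we consider a sequence of Gibbs measures with $M^{1/10}\le n\le M$ and $\lambda\ge M^{-p}$. Thus $M^{o(1)}$ and $n^{o(1)}$ are interchangeable.

## 5.1 Arbitrary temperature and labels

**Lemma 12.** *Let $\nu=\nu_B$ and $\bar\nu:=\mathbb E\hat\nu$. For arbitrary $\kappa$ and $y$:*

*(a) $\mathbb E|\gamma_\theta(1)|\ge(1-o(1))\sqrt{2/(\pi\kappa n)}$;*

*(b) $\operatorname{KL}(\bar\nu\|\nu^*)+\frac\kappa2\mathbb E\mathcal R\le(1+A)\,n^{-1/2+o(1)}$.*

*Proof.* By (4) and Lemma 9, every configuration satisfies
$$\log\det(1+\hat K/\lambda)\le D+\Lambda\le n^{o(1)}.\tag{7}$$

Step 1: proof of (a). We have $V_{\hat\nu}(1)=\frac1n\sum_{i,j}[(1+\hat T/\lambda)^{-1}]_{ij}\in[0,1]$. Replacing one $z_i$ by $-z_i$ preserves $\nu_B$ and $\hat K$, and hence the law (3). It changes the sign of the off-diagonal entries in row and column $i$. These entries therefore have mean zero.

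The operators $\hat T$ and $\hat K$ have the same nonzero eigenvalues, and $(1+x)^{-1}\ge1-\log(1+x)$. So (7) gives
$$\mathbb E\sqrt{V_{\hat\nu}(1)}\ge\mathbb EV_{\hat\nu}(1)=\tfrac1n\mathbb E\operatorname{tr}(1+\hat T/\lambda)^{-1}\ge1-o(1).$$
A normal variable of variance $\sigma^2$ has absolute mean at least $\sigma\sqrt{2/\pi}$. Now apply Lemma 8(a).

Step 2: a bound on $\Gamma$. Let $k:=\lceil\sqrt n\rceil$ and $\mathbb Q:=\nu^{\otimes k}\otimes\nu^{*\otimes(n-k)}$. Since $q\le e^{A/2}$, we have $\nu^{*\otimes n}\ge e^{-kA/2}\mathbb Q$. Put $\phi:=(K_\nu+\lambda)^{-1/2}\varphi$, so that $\|\phi\|^2\le\Lambda$ on $B$.

Under $\mathbb Q$, the average of $\phi\otimes\phi$ over the first $k$ points has Hilbert–Schmidt variance at most $\Lambda^2/k=o(1)$. Hence, with probability $1-o(1)$,
$$\hat K+\lambda\succeq\frac k{2n}(K_\nu+\lambda).$$
Separating variance and bias also gives
$$\mathbb E_{\mathbb Q}\|(\hat\nu-\nu^*)(m^*\phi)\|^2\le H^2\Lambda\Big(\frac1n+\frac{4k^2}{n^2}\Big)\le\frac{CH^2\Lambda}n.$$
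So $\mathcal R\le CH^2\Lambda/k$ with $\mathbb Q$-probability at least $1/2$. Together with (7), this yields
$$\Gamma\le\frac{kA}2+\log2+\frac{D+\Lambda}2+CA\Lambda\sqrt n\le(1+A)\,n^{1/2+o(1)}.$$

Step 3: proof of (b). By Lemma 8(b), the relative entropy of the hidden parameters with respect to $\nu^{*\otimes n}$ is $\Gamma-\mathbb EW$. By exchangeability and superadditivity it is at least $n\operatorname{KL}(\bar\nu\|\nu^*)$. Since $W\ge\kappa n\mathcal R/2$, the claim follows. □

## 5.2 Small $\kappa$ and bounded mean amplitude

We use Bernstein's inequality in Hilbert space, due to Pinelis, in the form [11, Lemma 2]. If $X_i$ are i.i.d. with $\|X_i\|\le b$ and $\mathbb E\|X_i\|^2\le\sigma^2$, then with probability at least $1-2e^{-t}$,
$$\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|\le\frac{2bt}n+\sigma\sqrt{\frac{2t}n}.\tag{8}$$

**Lemma 13.** *Assume $\nu\le2\nu_0$, $\|y\|\le M^p$, $\kappa\to0$, $H=O(1)$, and $\Lambda\le n^{2/3}$. Then, uniformly in $|h|\le1$,*
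$$\mathbb E|\hat\nu(\hat mh)-\nu(vh)|\le n^{-1/2+o(1)},\qquad\mathbb E|V_{\hat\nu}(h)-V_{\nu^*}(h)|\to0.$$

*Proof.* Step 1: concentration under the product measure. Eventually $\nu/2\le\nu^*\le2\nu$. Put $\phi:=(K_{\nu^*}+\lambda)^{-1/2}\varphi$. Then $\|\phi\|^2\le2\Lambda$ on the support of $\nu$, and $\nu^*(\|\phi\|^2)\le D\le n^{o(1)}$.

Fix $0<\epsilon<1/10$. Apply (8) under $\nu^{*\otimes n}$, with $t=n^\epsilon$, to
$$\phi\otimes\phi,\quad\|\phi\|^2,\quad m^*\phi,\quad h\phi,\quad m^*h,\quad h^2.$$
Outside an event $\Omega$ of probability at most $12e^{-n^\epsilon}$, the first two empirical means deviate by $o(1)$ and the other four by $O(n^{-1/2+\epsilon})$. Outside $\Omega$ we therefore have
$$(K_{\nu^*}+\lambda)^{-1/2}(\hat K+\lambda)(K_{\nu^*}+\lambda)^{-1/2}=1+o(1),\qquad\mathcal R=O(n^{-1+2\epsilon}).\tag{9}$$
By (4), also $W=O(n^{2\epsilon})$ there.

Step 2: change of measure. As $\epsilon$ is arbitrary, Step 1 gives $\Gamma\le n^{o(1)}$. Since $W\ge0$, the Gibbs probability of $\Omega$ is at most $12e^{\Gamma-n^\epsilon}$. This is smaller than every power of $1/n$. Both quantities in the statement are polynomially bounded, so $\Omega$ is negligible.

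Step 3: conclusion. Outside $\Omega$,
$$|\hat\nu(\hat mh)-\nu^*(m^*h)|\le\sqrt{\mathcal R}+|(\hat\nu-\nu^*)(m^*h)|=O(n^{-1/2+\epsilon}).$$
The second claim follows from (2), (9), the deviation bounds for $h\phi$ and $h^2$, and $\|\nu^*(h\phi)\|\le1$. □

# Chapter 6. The lower bound

We first show that a Gibbs measure on $B$ that is close to the ridgelet transform must carry the cubic bias, whatever its data. Conditioning on the neurons outside $B$ then reduces the general case to this one.

## 6.1 The cubic bias cannot be cancelled

**Proposition 14.** *Consider a sequence of Gibbs measures with $\nu=\nu_B$, $M^{1/10}\le n\le M$, $\lambda\ge M^{-p}$, $\|y\|\le M^p$ and $\kappa\ge cn^{-1/3}$. Suppose that $\bar\gamma:=\mathbb E\gamma_\theta$ satisfies*
$$|(\bar\gamma-u\nu)(\chi)|\le n^{-1/3+o(1)}\|\chi\|_{C^{2d}}\quad\text{uniformly in }\chi.\tag{10}$$
*Then $\kappa\to0$, and every rapidly decaying ghost $h$ satisfies*
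$$(\bar\gamma-u\nu)(h)=\frac\kappa2\big(\nu_0(hu^3)+o(1)\big).$$

*Proof.* Step 1: normalization. By Lemmas 8(a) and 12(b), the total variation of $\bar\gamma-m^*\bar\nu$ is at most
$$\sqrt{\mathbb E\mathcal R}\le(\kappa^{-1}+H^2)^{1/2}n^{-1/4+o(1)}.$$
With (10) this gives
$$|\bar\nu(m^*\chi)-\nu(u\chi)|\le(1+H)\,n^{-1/12+o(1)}\|\chi\|_{C^{2d}}.\tag{11}$$
Taking $\chi=u$ shows that $H\ge c$. Put $\psi:=m^*/H$, so that $\max_B|\psi|=1$ and $\psi(0)=0$. Since $\|g^*\|\le M^{2p}$, Lemma 9(b) with exponent $2p+1$ gives
$$\|\psi\|_{C^s}\le n^{o(1)}\ \text{ for every fixed }s,\qquad\nu(\psi^2)\ge n^{-o(1)}.$$
In particular $\psi^2\ge1-1/(1+A)$ on a subcube of side $n^{-o(1)}/(1+A)$. Hence
$$q=\nu(e^{A\psi^2/2})\ge e^{A/2}(1+A)^{-d}n^{-o(1)}.\tag{12}$$

Step 2: $A\le n^{o(1)}$. We have
$$\operatorname{KL}(\bar\nu\|\nu^*)=\operatorname{KL}(\bar\nu\|\nu)+\log q-\tfrac A2\bar\nu(\psi^2).$$
So (12) and Lemma 12(b) imply
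$$\tfrac A2\,\bar\nu(1-\psi^2)\le(1+A)n^{-1/2+o(1)}+d\log(1+A)+\log n.$$
Suppose that $A\ge n^\eta$ along a subsequence, for some $\eta>0$. Then $\bar\nu(1-\psi^2)\le n^{-c}$. Taking $\chi=\psi$ in (11) gives $H=O(1)$. Taking $\chi=u(1-\psi^2)$ then gives
$$\nu(u^2(1-\psi^2))\le n^{-c}.$$
However, $|\psi|\le1/2$ on a ball of radius $n^{-o(1)}$ about the origin, and $u$ vanishes at the origin only to finite order. The left side is therefore at least $n^{-o(1)}$, a contradiction.

Step 3: $v$ is close to $u$ with all derivatives. Step 2, Lemma 12(b) and Pinsker's inequality bound the total variation of $\bar\nu-\nu^*$ by $n^{-1/4+o(1)}$. Thus (11) holds with $\nu^*$ in place of $\bar\nu$.

The density $d\nu^*/d\nu$ is increasing in $\psi^2$, so $\nu^*(\psi^2)\ge\nu(\psi^2)\ge n^{-o(1)}$. Taking $\chi=\psi$ now gives $H\le n^{o(1)}$. By (12), the function $v=H\psi e^{A\psi^2/2}/q$ satisfies $\|v\|_{C^s}\le n^{o(1)}$ for every fixed $s$.

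Taking $\chi=v-u$ gives $\nu((v-u)^2)\le n^{-1/12+o(1)}$. By (5), for every $s$ there is $c>0$ with
$$\|v-u\|_{C^s}\le n^{-c}.\tag{13}$$

Step 4: $\tau:=\kappa q^2$ tends to zero. On a ball of radius $n^{-o(1)}$ about the origin we have $A\psi^2\le1$, and hence $|v|\le2H/q$. The supremum of $|u|$ on that ball is at least $n^{-o(1)}$. By (13), $q\le n^{o(1)}$. Since $\kappa=A/H^2$, also $\tau\le n^{o(1)}$.

Put $\tilde m:=m^*/q$, so that $v=\tilde me^{\tau\tilde m^2/2}$. Let $\Phi_\tau$ be the inverse of $t\mapsto te^{\tau t^2/2}$. Then
$$\Phi_\tau(t)=\tau^{-1/2}\Phi_1(\sqrt\tau\,t),\qquad\Phi_1'=\frac{e^{-\Phi_1^2/2}}{1+\Phi_1^2}.$$
So every derivative of $\Phi_\tau$ of fixed positive order is bounded by $n^{o(1)}$. As $\tilde m=\Phi_\tau(v)$, (13) gives $\|\tilde m-\Phi_\tau(u)\|_{C^s}\le n^{-c}$.

Now $\Phi_\tau(t)=t-\frac\tau2t^3+t^5\chi_\tau(t)$ with $\chi_\tau$ smooth. Lemma 10 yields the exact identities
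$$\mathcal L\tilde m=0,\qquad\mathcal L(\Phi_\tau(u))=-\frac\tau2\mathcal L(u^3),$$
where $\mathcal L(u^3)\ne0$. Hence $\tau\le Cn^{-c}$.

Step 5: the bias. We have $|\tilde m|\le|v|\le G+1$, so $A=\tau\|\tilde m\|_{C^0}^2\to0$. Consequently $q\to1$, $\kappa=(1+o(1))\tau\to0$, and $H=O(1)$. Expanding the exponential and using (13), we obtain, uniformly on $B$,
$$v=\tilde m+\frac\kappa2u^3+o(\kappa).$$
A rapidly decaying ghost satisfies $\nu_0(hS^*g)=0$, and therefore
$$|\nu(hS^*g)|\le C\|g\|\exp(-ce^{cR}).$$
The last factor is smaller than every power of $1/M$. Thus $\nu(h\tilde m)$ and $\nu(hu)$ are $o(\kappa)$.

Finally, Lemma 13 applies by Lemma 9(c). It gives $|\bar\gamma(h)-\nu(vh)|\le n^{-1/2+o(1)}=o(\kappa)$. □

## 6.2 The width barrier

**Theorem 15.** *Assume the setting of Definitions 1 and 2, and fix $p\ge1$.*

*(a) We have*
$$\liminf_{M\to\infty}\ M^{1/3}\inf_{\mathbb G\in\mathfrak G_{M,p}}\operatorname{err}(\mathbb G)\ \ge\ \Big(\frac{c_f}\pi\Big)^{1/3}>0.$$

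*(b) If a sequence of $p$-admissible Gibbs measures has error $O(M^{-1/3})$, then $\kappa\asymp M^{-1/3}$.*

*Proof.* Step 1: a statistic that does not depend on the data. For a signed measure $\varsigma$ put
$$\|\varsigma\|_*:=\sum_{k\in\mathbb N_0^d}|\varsigma(1_B\mathsf t_k)|\prod_j(1+k_j)^{-2}.$$
Expand $\chi$ in Chebyshev polynomials, and integrate by parts twice in each angle to bound the coefficients. This gives
$$|\varsigma(1_B\chi)|\le CR^{2d}\|\chi\|_{C^{2d}}\|\varsigma\|_*.\tag{14}$$
By Theorem 11 we can fix a rapidly decaying ghost $h$ with $c_h:=|\nu_0(hu^3)|>0$. Put
$$\Delta(\theta):=\frac23|\varsigma_\theta(1_B)|+\frac13|\varsigma_\theta(1_Bh)|+\frac{\|\varsigma_\theta\|_*}{\log M}.$$
Every law satisfies $\mathbb E_{\mathbb G}\Delta\le(1+C/\log M)\operatorname{err}(\mathbb G)$. Moreover $\mathbb E_{\mathbb G}\Delta$ is affine in $\mathbb G$, so mixing does not lower its infimum.

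It therefore suffices to consider $p$-admissible measures along a subsequence on which $M^{1/3}\mathbb E\Delta\to\ell<\infty$. We will show that $\ell\ge(c_h/\pi)^{1/3}$ and that $\kappa\asymp M^{-1/3}$ on this subsequence.

Step 2: conditioning. Condition on the set of indices with $z_i\in B$ and on all the other neurons. Let $F_{\rm out}:=\frac1M\sum_{z_i\notin B}a_i\varphi_{z_i}$. By Lemma 8(a), with probability at least $1-1/M$,
$$\|F_{\rm out}\|^2\le M(M^{3p}+1/\kappa).\tag{15}$$
We can thus fix a value of the conditioning that satisfies (15) and whose conditional expectation $\mathbb E'$ obeys
$$\mathbb E'\Delta\le(\ell+o(1))M^{-1/3}.\tag{16}$$
Let $n$ be the number of neurons in $B$.

Step 3: $n\ge M^{1/10}$. Fix a ball on which $|u|\ge c$; it lies in $B$ for large $M$. Any $n$ points miss some sub-ball of radius $c(n+1)^{-1/d}$. A bump function $\chi$ supported there has $\|\chi\|_{C^{2d}}\le C(n+1)^2$ and $|\varsigma_\theta(\chi)|\ge c/(n+1)$. By (14), every configuration has $\Delta\ge(n+1)^{-3}M^{-o(1)}$. Now (16) gives $n\ge M^{1/9-o(1)}$.

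Step 4: the conditional law is again a Gibbs measure. Put $\alpha:=\nu_0(B)\to1$, and rescale the amplitudes of the neurons in $B$ to $a_i':=na_i/(\alpha M)$. Substitution in (1) shows that the rescaled neurons follow the Gibbs measure of width $n$ with base law $\nu_B$ and
$$\kappa'=\kappa\Big(\frac{\alpha M}n\Big)^2,\qquad\lambda'=\frac{\lambda M}n\ge\lambda,\qquad y'=\frac{y-F_{\rm out}}\alpha.$$
If $\gamma'$ is their coefficient measure, then $\varsigma_\theta|_B=\alpha(\gamma'-u\nu_B)$.

Since $u$ is odd, $\nu_B(u)=0$. Lemma 12(a) and (16) therefore give $\kappa'n\ge cM^{2/3}$. In particular $\kappa'\ge cn^{-1/3}$ and $\kappa\ge M^{-3}$. By (15), $\|y'\|$ is polynomially bounded. Jensen's inequality, (14) and (16) give (10). So Proposition 14 applies, with a larger $p$.

Step 5: conclusion. Insert Lemma 12(a) and Proposition 14 into (16), and use the weighted arithmetic–geometric mean inequality:
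$$(\ell+o(1))M^{-1/3}\ \ge\ \frac23\sqrt{\frac2{\pi\kappa'n}}+\frac13\cdot\frac{\kappa'c_h}2\ \ge\ \Big(\frac{c_h}{\pi n}\Big)^{1/3}.$$
As $n\le M$, we get $\ell\ge(c_h/\pi)^{1/3}$. Taking the supremum over $h$ proves (a).

The same display forces $n\asymp M$ and $\kappa'\asymp M^{-1/3}$, and hence $\kappa\asymp M^{-1/3}$. In case (b), every subsequence has a further subsequence as in Step 1, which proves (b). □

If laws $\mu_t$ converge to $\mathbb G$ in total variation, truncation gives $\liminf_t\operatorname{err}(\mu_t)\ge\operatorname{err}(\mathbb G)$. Theorem 15 therefore applies to the long-time limit of noisy gradient descent under the ergodicity assumption of [1, Definition 133].

## 6.3 Other losses

**Corollary 16.** *Fix $p\ge1$. For each $M$ let $x_1,\dots,x_N\in\mathcal X$ with $N\le M^p$, let $\mathcal E:\mathbb R^N\to\mathbb R$ be $M^p$-Lipschitz, and let $\kappa\ge M^{-p}$. Write $\mathbf F_\theta:=(F_\theta(x_j))_j$. Then the laws*
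$$\mathbb G_{\mathcal E}(d\theta)\propto e^{-\mathcal E(\mathbf F_\theta)}\big(\mathcal N(0,1/\kappa)\otimes\nu_0\big)^{\otimes M}(d\theta)$$
*satisfy $\liminf_MM^{1/3}\operatorname{err}(\mathbb G_{\mathcal E})\ge(c_f/\pi)^{1/3}$.*

*Proof.* Step 1: artificial labels. Put $\epsilon:=M^{-2p}$, and consider the joint law of $(\theta,y)$ proportional to
$$e^{-\mathcal E(y)-|y-\mathbf F_\theta|^2/(2\epsilon^2)}\,dy\,\big(\mathcal N(0,1/\kappa)\otimes\nu_0\big)^{\otimes M}(d\theta).$$
Given $y$, the law of $\theta$ is (1) for the sample $(x_j,y_j)_j$, with $\lambda=\kappa M\epsilon^2/N\ge M^{-6p}$.

Write $y=\mathbf F_\theta+\epsilon\xi$. Then $|\mathcal E(y)-\mathcal E(\mathbf F_\theta)|\le M^{-p}|\xi|$. For a standard Gaussian $\xi\in\mathbb R^N$ we have $\mathbb Ee^{\pm M^{-p}|\xi|}\to1$. So the $\theta$-marginal has density $1+o(1)$ with respect to $\mathbb G_{\mathcal E}$, uniformly in $\theta$.

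Step 2: the labels are polynomially bounded. The map $a\mapsto\mathcal E(\mathbf F_\theta)$ is $M^{2p}$-Lipschitz. Integration by parts under $\mathbb G_{\mathcal E}$ gives $\kappa\mathbb E|a|^2\le M+M^{2p}\mathbb E|a|$, so $\mathbb E|a|$ is polynomially bounded. Under the joint law, $\mathbb E[|\xi|\mid\theta]\le C\sqrt N$. Hence, for some $p'\ge6p$, we have $|y|\le M^{p'}$ with probability $1-o(1)$.

It follows that $\mathbb G_{\mathcal E}\ge(1-o(1))\mathbb G'$ for some $\mathbb G'\in\mathfrak G_{M,p'}$. Theorem 15(a) concludes the proof. □

# Chapter 7. Sharpness

We show that the population risk attains the cube-root rate, and we compute the limit law. We then show that the restrictions in Definition 4 cannot simply be deleted. In this chapter, inner products of functions of $z$ are those of $L^2(\nu_0)$.

## 7.1 The limit law

**Lemma 17.** *Take $(P',y,\nu)=(P,f,\nu_0)$, and let $\lambda\to0$ with $\kappa=t\sqrt\lambda$ for a fixed $t>0$. Then $H=O(1)$ and*
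$$v=u+\frac\kappa2P_{\ker}u^3+o(\kappa)\qquad\text{in }L^2(\nu_0).$$

*Proof.* Step 1: strong convexity. Put $\Psi(g):=\kappa^{-1}\log\nu_0(e^{\kappa(S^*g)^2/2})$. Jensen's inequality gives $\|m^*\|^2\le2\Psi(g^*)$, and $J(g^*)\ge J(0)$ gives $\Psi(g^*)\le\langle m^*,u\rangle$. Hence $\Psi(g^*)\le2G^2$. Also $\Psi(g_0)\le G^2/2$.

The second derivative of $\Psi$ at $g$ in direction $g'$ is
$$\nu_g((S^*g')^2)+\kappa\operatorname{Var}_{\nu_g}(S^*g\cdot S^*g')\ \ge\ e^{-\kappa\Psi(g)}\|S^*g'\|^2,$$
where $\nu_g\propto e^{\kappa(S^*g)^2/2}\nu_0$. By convexity, $\Psi\le2G^2$ on the segment from $g_0$ to $g^*$. For small $\kappa$ the second derivative is thus at least $\frac12\|S^*g'\|^2$ on that segment.

Step 2: bounds on the minimizer. We have $\nabla\Psi(g^*)+\lambda g^*=Su$ and $\nabla\Psi(g_0)=S(u+O(\kappa))$, where the error is uniform in $z$. Subtracting and pairing with $g^*-g_0$ gives
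$$\tfrac12\|m^*-u\|^2+\lambda\|g^*-g_0\|^2\le C\kappa\|m^*-u\|+\lambda G\|g^*-g_0\|.$$
The left side is therefore $O(\kappa^2+\lambda)=O(\lambda)$. So $H\le\|g^*\|=O(1)$ and $m^*\to u$ in $L^2(\nu_0)$. Expanding the exponential gives
$$v-m^*=\frac\kappa2\big(u^3-\|u\|^2u\big)+o(\kappa).$$

Step 3: projection onto the null space. Put $N_\lambda:=\lambda(S^*S+\lambda)^{-1}$. Applying $S^*$ to $Sv+\lambda g^*=Su$ yields, as in [1, Theorem 461],
$$v-u=N_\lambda(v-m^*)-N_\lambda u.$$
The contractions $N_\lambda$ converge strongly to $P_{\ker}$, and $P_{\ker}u=0$. So the first term is $\frac\kappa2P_{\ker}u^3+o(\kappa)$. With the eigenpairs $(\mu_j,e_j)$ of $K_{\nu_0}$, dominated convergence gives
$$\|N_\lambda u\|^2=\lambda\sum_j\frac{\lambda\mu_j}{(\mu_j+\lambda)^2}\langle g_0,e_j\rangle^2=o(\lambda)=o(\kappa^2).\qquad\square$$

**Theorem 18.** *Assume the setting of Definitions 1 and 2, and fix $t>0$. Let $\mathbb G_M$ be the Gibbs measure of width $M$ with data $(P,f)$, base law $\nu_0$, and*
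$$\lambda=M^{-2/3},\qquad\beta=M^{-1/3}/t.$$
*For every bounded measurable $h$,*
$$M^{1/3}\varsigma_\theta(h)\ \Longrightarrow\ \mathcal N\Big(\frac t2\langle h,P_{\ker}u^3\rangle,\ \frac1t\|P_{\ker}h\|^2\Big).$$
*Moreover,*
$$\limsup_{M\to\infty}M^{1/3}\operatorname{err}(\mathbb G_M)\le\frac t2\|P_{\ker}u^3\|_{L^1(\nu_0)}+\sqrt{\frac2{\pi t}}.$$
*For $t=G^{-2}$ the right side is at most $1.3\,G$. Consequently, for every $p\ge1$,*
$$\inf_{\mathbb G\in\mathfrak G_{M,p}}\operatorname{err}(\mathbb G)\asymp M^{-1/3}.$$

*Proof.* We may assume $|h|\le1$. Here $\kappa=tM^{-1/3}=t\sqrt\lambda$ and $\Lambda\le1/\lambda=M^{2/3}$. So Lemmas 17 and 13 apply.

By Lemma 8(a), given the hidden parameters, $M^{1/3}\varsigma_\theta(h)$ is normal with variance $V_{\hat\nu}(h)/t\le1/t$. By Lemmas 13 and 17, its conditional mean converges to $\frac t2\langle h,P_{\ker}u^3\rangle$ in $L^1$, uniformly in $h$. This proves the error bound.

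The density $d\nu^*/d\nu_0$ tends to one uniformly. By the variational formula in (2),
$$V_{\nu^*}(h)=(1+o(1))V_{\nu_0}(h)=(1+o(1))\langle h,N_\lambda h\rangle\to\|P_{\ker}h\|^2.$$
By Lemma 13, $V_{\hat\nu}(h)$ has the same limit in probability. This proves the limit law.

The numerical bound follows from $\|P_{\ker}u^3\|_{L^1}\le\|u^3\|_{L^2}\le G^3$. Finally, $\mathbb G_M$ is $1$-admissible for large $M$, and Theorem 15 supplies the matching lower bound. □

By linearity in $h$, the convergence holds jointly for finitely many test functions. Both the mean and the noise of the limit are annihilated by the synthesis operator.

## 7.2 Some restriction on the hyperparameters is necessary

With enough data and a sufficiently small weight decay, the labels can encode an entire network. The proof below combines this observation with Doob's martingale argument for posterior consistency.

We use Sussmann's theorem [12]. Consider tanh networks with all $a_i\ne0$, all $w_i\ne0$, and $z_i\ne\pm z_j$ for $i\ne j$. Two such networks that compute the same function differ only by a permutation of the neurons and by sign changes $(a_i,z_i)\mapsto(-a_i,-z_i)$.

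**Proposition 19.** *For every $M$ there is a mixture of Gibbs measures (1) of width $M$, with base law $\nu_0$, $\kappa=1$ and random labels on a finite sample, whose error is at most $2\sqrt{(1+G^2)/M}$.*

*Proof.* Step 1: the law to be encoded. Let $\mathbb P:=(\mathcal N(0,1)\otimes\nu_0)^{\otimes M}$ and
$$\varrho(\theta):=\prod_ie^{a_iu(z_i)-u(z_i)^2/2}\in L^2(\mathbb P).$$
Under $\varrho\mathbb P$ the neurons are independent, with $z_i\sim\nu_0$ and $a_i\mid z_i\sim\mathcal N(u(z_i),1)$. So $\operatorname{err}(\varrho\mathbb P)\le\sqrt{(1+G^2)/M}$.

Since $u$ is odd, $\varrho$ is invariant under permutations and sign changes. By analyticity and Sussmann's theorem, $\varrho$ is almost surely a measurable function of $F_\theta|_{\mathcal X}$.

Step 2: the labels. Let $(x_j)$ visit each point of a countable dense subset of $\mathcal X$ infinitely often. Draw $\theta^0\sim\mathbb P$ and put $y_j:=F_{\theta^0}(x_j)+\xi_j$, with independent standard normal $\xi_j$. The posterior law of $\theta^0$ given $y_1,\dots,y_N$ is (1) with $\lambda=\beta=M/N$.

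By the law of large numbers, the infinite sequence of labels determines $F_{\theta^0}|_{\mathcal X}$. Martingale convergence then gives
$$\varrho_N:=\mathbb E[\varrho(\theta^0)\mid y_1,\dots,y_N]\to\varrho(\theta^0)\quad\text{in }L^2.$$

Step 3: the mixture. Mix the posteriors over labels whose law has been reweighted by $\varrho_N$. Under this mixture, the expectation of $|\varsigma_\theta(h)|$ is $\mathbb E[\varrho_N|\varsigma_{\theta^0}(h)|]$. For $|h|\le1$ we have $|\varsigma_\theta(h)|\le G+\frac1M\sum_i|a_i|$, which lies in $L^2(\mathbb P)$. The error of the mixture therefore converges to $\operatorname{err}(\varrho\mathbb P)$ as $N\to\infty$. Take $N$ large. □
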